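# Weak Ergodicity Breaking, Time-Averaged Power Laws and the Geometry of Aging in the Spherical $p$-Spin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $N\to\infty$ Langevin dynamics of the pure spherical $p$-spin model, $p\ge3$, quenched from a random configuration to any positive temperature below the dynamical one. We prove that $C(t,t')\le(1+t')\,\varepsilon(t)$ for large $t$, where $\varepsilon(t)\to0$ and some power of $\varepsilon$ is integrable. The same function bounds the distance of the energy from its threshold. Weak ergodicity breaking follows, with power-law upper bounds outside a set of times of density zero. On late intervals where the correlation stays away from zero, we prove that it has the geometry of a tree, and that the multiplicative law of Cugliandolo and Kurchan holds at suitable intermediate times. If the correlation is asymptotically monotone, which we do not prove, their aging solution and dynamical order parameter follow, up to the choice of a clock.

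---

A mean-field glass quenched below its dynamical temperature does not become stationary. Cugliandolo and Kurchan [1] described this for the spherical $p$-spin model [2] by inserting an asymptotic ansatz into the dynamical equations. In their solution the system approaches a threshold energy and forgets every fixed epoch of its past.

The equations have since been derived rigorously [3,4], and their asymptotics established at sufficiently high temperature [4]. At low temperature, the rigorous results we know for $p\ge3$ concern the energy. There are non-sharp bounds [5], and Sellke [6] proved that the threshold is reached in the limit of zero temperature. Recent work on the aging regime, such as [7], combines an ansatz with numerical integration.

Here we obtain quantitative two-time results at every fixed temperature in the glass phase, without an ansatz. Let $C(t,t')$ and $G(t,t')$ be the correlation and response at $N=\infty$, $m(t)=C(t,0)$ the magnetization, and $\mathcal E(t)$ the energy per spin. We assume throughout that
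$$p\ge3,\qquad \beta_d<\beta<\infty,\qquad \beta_d^2=\frac{2(p-1)^{p-1}}{p\,(p-2)^{p-2}} .$$
Put $f(c)=\beta^2c^p/2$ and let $q$ be the largest root in $(0,1)$ of $f''(q)(1-q)^2=1$. Define
$$x=\frac{(p-2)(1-q)}q,\qquad \mathcal E_{th}=-\frac\beta2\big[1-(1-x)q^p\big],\qquad I^r(t)=r\int_0^tC^{r-1}(t,u)G(t,u)\,du .$$
The stationary correlation $C_{st}$, defined after eq. (10), decreases from $1$ to $q$, and $G_{st}=-C_{st}'$.

There are an exponent $A<\infty$ and a positive function $\varepsilon$ with
$$\varepsilon(t)\to0,\qquad \int^\infty\varepsilon(t)^A\,dt<\infty,$$
such that the following statements hold, the inequalities for all large $t$.

*i.* $|\mathcal E(t)-\mathcal E_{th}|\le\varepsilon(t)$. For $0\le\tau\le1/\varepsilon(t)$, both $|C(t,t-\tau)-C_{st}(\tau)|$ and $|G(t,t-\tau)/G_{st}(\tau)-1|$ are at most $\varepsilon(t)$.

*ii.* $C(t,t')\le(1+t')\,\varepsilon(t)$ for all $t'\le t$. In particular $m(t)\le\varepsilon(t)$, and $C(t,t')\to0$ for every fixed $t'$.

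*iii.* The long-term memory is weak: $\int_0^{t/2}G(t,u)^2du\le\varepsilon(t)^2$. Moreover $\limsup I^r(t)\le1-(1-x)q^r$ for $r\ge p$.

*iv.* Let four times and their mutual distances diverge, with their six correlations bounded away from zero. Then the two smallest of $C_{12}C_{34}$, $C_{13}C_{24}$, $C_{14}C_{23}$ differ by $o(1)$.

Next let $t>t'\to\infty$, with $C(t,t')\to c_0<q$ and $C$ bounded away from zero on $[t',t]^2$. Then for every $c\in(c_0,q)$ there are times $u\in[t',t]$ with
$$C(t,u)\to c,\qquad C(t,u)\,C(u,t')-q\,C(t,t')\to0 .$$

*v.* Suppose in addition that, uniformly in $t'\le u\le t$ as $t'\to\infty$,
$$C(t,t')\le\min\{C(t,u),C(u,t')\}+o(1).\tag{M}$$
Then there is a nondecreasing $h\to\infty$ such that $C(t,t')-q\,h(t')/h(t)\to0$ as $t'\to\infty$ and $t-t'\to\infty$. For every continuous $\varphi$,
$$\int_0^tG(t,u)\,\varphi(C(t,u))\,du\to x\int_0^q\varphi+\int_q^1\varphi .$$
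Hence $I^r(t)\to1-(1-x)q^r$ for all $r\ge1$, which is the order parameter $P_d=x\,\delta_0+(1-x)\,\delta_q$ of [1].

By Markov's inequality, $\varepsilon(t)\le t^{-1/(2A)}$ outside a set whose measure in $[0,T]$ is $O(\sqrt T)$. We do not obtain power laws at every time, sharp exponents, or the form of $h$. Hypothesis (M) is a weak version of the monotonicity customarily assumed for aging systems [8]. It is used only in *v*.

---

The spins satisfy $|\mathbf s|^2=N$. The Hamiltonian $H$ is the centred Gaussian homogeneous polynomial with covariance $(N/2)(\mathbf s\cdot\mathbf s'/N)^p$. The dynamics has drift $-\beta\nabla H-z\mathbf s$ and white noise of variance $2$, and starts independently of $H$. With $\Sigma=f''(C)G$, the limiting equations for $t>t'$ are
$$\partial_tG(t,t')=-z(t)G(t,t')+\int_{t'}^t\Sigma(t,u)G(u,t')\,du,\tag1$$
$$\partial_tC(t,t')=-z(t)C(t,t')+\int_0^t\Sigma(t,u)C(u,t')\,du+\int_0^{t'}f'(C(t,u))G(t',u)\,du,\tag2$$
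$$z(t)=1-p\beta\mathcal E(t),\qquad-\beta\mathcal E(t)=\int_0^tf'(C(t,u))G(t,u)\,du .\tag3$$
Here $C(t,t)=G(t,t)=1$, $C$ is symmetric, and $G(t,t')=0$ for $t<t'$.

The solution is unique, $C$ is positive semidefinite, $0<C\le1$, and $0<G(t,t')\le e^{K(t-t')}$ for $t\ge t'$ [4]. Throughout, $K$ and $\kappa$ denote large and small positive constants depending on $p$ and $\beta$.

Set $R_\sigma(u)=G(u,0)$ for $-1\le\sigma<0$, and $R_\sigma(u)=\sqrt2\,G(u,\sigma)$ for $\sigma\ge0$. In operator notation, with functions of kernels taken entrywise,
$$C=G\,f'(C)\,G^T+\int_{-1}^\infty R_\sigma\otimes R_\sigma\,d\sigma .\tag4$$
Indeed, both sides solve the linear Volterra equation (2) with the diagonal condition $\frac d{dt}C(t,t)=2+2\,\partial_tC(t,t')|_{t'\uparrow t}$.

Put $\chi=1-q$, and define
$$\Phi(y)=f'(1)-f'(1-y),\qquad\psi(c)=\frac1{1-c}+\Phi(1-c),\qquad P_z(y)=1-zy+y\Phi(y),$$
with $\Phi=f'(1)$ for $y>1$. Note that $P_z(y)=y[\psi(1-y)-z]$ for $0<y\le1$.

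The derivative $\psi'$ has two simple zeros, the larger being $q$. The condition $\beta>\beta_d$ means $(p-1)\chi<1$, and this gives $\psi(q)<\psi(0)$. Thus $z_*=\psi(q)=1-p\beta\mathcal E_{th}$ is the unique minimum of $\psi$ on $[0,1)$, and it is nondegenerate. For $z\ge z_*$, define $q_z\ge q$ by $\psi(q_z)=z$ and put $\chi_z=1-q_z$. Uniformly for bounded $z$,
$$P_z(y)\ge\kappa(\chi_z-y)^2\ \text{ on }[0,\chi_z],\qquad P_{z_*}(y)\ge\kappa(y-\chi)^2\ \text{ on }[0,1+\kappa].\tag5$$

---

The threshold enters the dynamics through an exact identity, which we derive first. For $\sigma\ge-1$ let $Q_\sigma$ solve
$$Q_\sigma=G\,f'(Q_\sigma)\,G^T+\int_{-1}^\sigma R_\lambda\otimes R_\lambda\,d\lambda .$$
For $\sigma\ge0$ this is the equation for the overlap of two clones separated at time $\sigma$ [9]. The solution is unique by Gronwall's lemma. Iteration from zero shows that it is positive semidefinite, with $0\le Q_\sigma\le C$ and $Q_{-1}=0$.

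Its derivative $V_\sigma=\partial_\sigma Q_\sigma$ solves the linear equation
$$V_\sigma=G\,[f''(Q_\sigma)V_\sigma]\,G^T+R_\sigma\otimes R_\sigma .$$
So $V_\sigma$ is positive semidefinite, has nonnegative entries, and vanishes at $(u,v)$ when $\sigma>\min(u,v)$. By (4), $Q_\sigma(u,v)=C(u,v)$ for $\sigma\ge\min(u,v)$.

Fix $\sigma>-1$ and choose vectors $\phi_u$ in a Hilbert space with $\langle\phi_u,\phi_v\rangle=f''(Q_\sigma(u,v))$. In the full Fock space over it, with vacuum $\Omega$, solve
$$\xi_u=R_\sigma(u)\,\Omega+\int_0^uG(u,v)\,\phi_v\otimes\xi_v\,dv .$$
This is related to the non-crossing expansion of [10]. The component of degree $n$ is an ordered integral over $n$ times in $[\sigma,u]$. Its norm is therefore at most $Ke^{K(u-\sigma)}(K(u-\sigma))^n/n!$. Consequently
$$\text{the part of }\xi_u\text{ of degree}\ge n\text{ has norm at most }Ke^{K(u-\sigma)-n}.\tag6$$
By uniqueness, $\langle\xi_u,\xi_v\rangle=V_\sigma(u,v)$.

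Let $S_t$ be the isometry $\xi\mapsto\phi_t\otimes\xi/|\phi_t|$, and put $d_\sigma(t)=|\xi_t-S_t\xi_t|$. Then
$$\partial_\sigma\int_0^tG(t,v)f'(Q_\sigma(t,v))\,dv=\langle\xi_t,\phi_t\otimes\xi_t\rangle=\sqrt{f''(Q_\sigma(t,t))}\,\Big[V_\sigma(t,t)-\tfrac12d_\sigma(t)^2\Big].$$
Integration gives
$$\int_0^tG(t,v)f'(Q_\sigma(t,v))\,dv=\mathcal A(Q_\sigma(t,t))-\frac12\int_{-1}^\sigma\sqrt{f''(Q_\lambda(t,t))}\;d_\lambda(t)^2\,d\lambda,\tag7$$
where $\mathcal A(c)=\int_0^c\sqrt{f''}=\frac2p\,c\sqrt{f''(c)}$.

The function $\mathcal A$ is the algorithmic threshold of Subag and of Huang and Sellke [11], which was applied to Langevin dynamics in [6]. What we need beyond that bound is the explicit remainder. Taking $\sigma=t$ in (7) shows that $z(t)$ is bounded.

---

We now study short time differences. The input is the entropy bound of Cugliandolo, Dean and Kurchan [12], in the following form. There is a bounded nondecreasing $F$ such that, for $u_1<u_2\le t$,
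$$\Big|\int_{u_1}^{u_2}[\partial_uC(t,u)-G(t,u)]\,du\Big|^2+|z(u_2)-z(u_1)|^2\le(u_2-u_1)\,[F(u_2)-F(u_1)].\tag8$$

To prove it, consider $d\mathbf s=-\nabla U\,dt+\sqrt2\,d\mathbf B$, started from a standard Gaussian vector, with
$$U=\beta H+N\Big[\omega(\varrho-1)^2+\frac{\varrho^{2p}}{4p}\Big],\qquad\varrho=|\mathbf s|^2/N .$$
By [3, Theorem 1.2] and [4, Proposition 1.1], after a rescaling of time, the following holds as $N\to\infty$ and then $\omega\to\infty$. The quantities $\mathbf s(t)\cdot\mathbf s(u)/N$ and $\mathbf s(t)\cdot\mathbf B(u)/(\sqrt2N)$ converge in mean, locally uniformly, to $C(t,u)$ and $\int_0^uG(t,v)dv$. All moments of $\varrho$ stay bounded as $N\to\infty$. Since $\mathbf s\cdot\nabla H=pH$, Itô's formula for $\varrho$ identifies the limit of the time-integrated energy with (3).

Let $\rho_t$ be the density of $\mathbf s(t)$ given $H$, and let $\mathbf v=-\nabla(U+\log\rho_t)$. The function $F_N=-N^{-1}\mathbb E\int\rho_t(U+\log\rho_t)$ has derivative $N^{-1}\mathbb E|\mathbf v|^2$. It satisfies $F_N(0)\ge-K-o(1)$ and $F_N\le N^{-1}\mathbb E\log\int e^{-U}\le K$, with $K$ independent of $\omega$.

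The Fokker–Planck equation gives $\frac d{du}\mathbb EH=\mathbb E\,\nabla H\cdot\mathbf v$. With $\boldsymbol\mu_u(\mathbf y)=\mathbb E[\mathbf s(t)\mid\mathbf s(u)=\mathbf y,H]$, Itô's formula and an integration by parts give
$$\partial_u\mathbb E\,\mathbf s(t)\cdot\mathbf s(u)=\mathbb E\,\mathbf s(t)\cdot\mathbf v(u)+\mathbb E\operatorname{div}\boldsymbol\mu_u,\qquad\partial_u\mathbb E\,\mathbf s(t)\cdot\mathbf B(u)=\sqrt2\,\mathbb E\operatorname{div}\boldsymbol\mu_u .$$
Apply Cauchy–Schwarz, using $|\nabla H|^2=O(N)$ in mean, and take a subsequential limit of $F_N$ by Helly's theorem. This proves (8), with $F$ a constant multiple of the limit.

Let $L=L(t)$ be the largest integer $L\le t/2$ with $F(t)-F(t-L)\le L^{-3}$. Since $\int_n^\infty[F(t)-F(t-n)]\,dt\le Kn$, we have
$$L(t)\to\infty,\qquad|\{t:L(t)<n\}|\le Kn^4.\tag9$$
We shall take $\varepsilon(t)=KL(t)^{-\gamma}$, increasing $K$ and decreasing $\gamma>0$ finitely many times. By (9), $A=5/\gamma$ is admissible.

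Put $Y(u,v)=\int_v^uG(u,u')du'$. Apply (8) to fine partitions of the window $[t-L,t]$. On this window, up to errors $O(1/L)$,
$$z(u)=z(t),\qquad Y=1-C,\qquad\int_v^u\Sigma(u,u')du'=\Phi(Y(u,v)).$$
Also, (1) gives $\partial_uY(u,v)=1-z(u)Y(u,v)+\int_v^u\Sigma(u,u')Y(u',v)du'$.

For a nondecreasing $C^1$ function $W$ with values in $[0,2]$, define
$$\mathcal J[W](\tau)=\int_0^\tau\big[\Phi(W(\tau))-\Phi(W(\tau-u))\big]W'(u)\,du,\qquad\mathcal R_z[W]=W'+\mathcal J[W]-P_z(W).$$
There is a comparison principle on the window, valid for the range of lags on which its hypothesis holds:

- If $W(0)=0$ and $\mathcal R_{z(t)}[W]<-K/L$, then $Y(u,v)\ge W(u-v)$.
- If $\mathcal R_{z(t)}[W]>K/L$, then $Y(u,v)\le W(u-v)$.

In the first case the inequality is strict for small positive lags, because $\partial_uY=1>W'(0)$ on the diagonal. At the smallest lag $\tau$ where equality occurs, $\partial_uY\le W'(\tau)$. But integration by parts gives
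$$\int_v^u\Sigma(u,u')Y(u',v)\,du'\ge\int_v^u\Sigma(u,u')W(u'-v)\,du'\ge\int_0^\tau\Phi(W(\tau-u'))W'(u')\,du'-K/L .$$
Hence $\partial_uY\ge P_{z(t)}(W)-\mathcal J[W]-K/L>W'$, a contradiction. The second case is symmetric, with an extra boundary term $\Phi(W(\tau))W(0)$.

For $z\ge z_*$, the stationary equation is
$$\mathcal R_z[y]=0,\qquad y(0)=0.\tag{10}$$
In terms of $\hat c=1-y/\chi_z$ it reads $\chi_z\hat c'+\hat c+\int_0^\tau\mathcal F(\hat c(\tau-u))\hat c'(u)du=0$, where $\mathcal F(\hat c)=\chi_z[f'(q_z+\chi_z\hat c)-f'(q_z)]$. Götze and Sjögren [13] proved that such an equation has a unique, completely monotone solution with $\hat c(0)=1$ whenever $\mathcal F$ is a polynomial with nonnegative coefficients. Thus $y_z\le\chi_z$, and $y_z'$ is positive and decreasing. We set $C_{st}=1-y_{z_*}$.

Power laws come from explicit subsolutions. Let $\zeta$ be positive and $1$-Lipschitz with $\zeta(0)\ge\kappa$. For $0<a\le1/2$, solve $(1+\tau)W'=a\,\zeta(W)$ with $W(0)=0$. Then
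$$W'(u)\le a\,\zeta(W(\tau))\,(1+\tau)^a(1+u)^{-1-a}\qquad(u\le\tau).$$
Now $\mathcal J[W]\le K\iint W'(u)W'(v)\,du\,dv$, the integral being over $u,v\le\tau<u+v$. Using $\max(u,v)\ge\tau/2$ gives $\mathcal J[W]\le Ka^2\zeta(W)^2$. Also $\zeta(W(\tau))\ge\zeta(0)(1+\tau)^{-a}$, so altogether
$$W'+\mathcal J[W]\le Ka\,\zeta(W)^2 .$$

Fix $a$ small. With $\zeta(y)=\chi_z-y$, eq. (5) and the comparison principle (without errors) give
$$0\le\chi_z-y_z(\tau)\le(1+\tau)^{-a}.\tag{11}$$
Suppose next that $\theta=z_*-z(t)>K/L$, and take $\zeta(y)=|y-\chi|+\sqrt\theta$. By (5), $P_{z(t)}\ge\kappa\zeta^2$ on $[0,1+\kappa]$, so $W$ is a subsolution. It reaches $1+\kappa$ within time $K\theta^{-1/a}$, whereas $Y\le1+O(1/L)$ on the window. Therefore
$$z(t)\ge z_*-KL^{-a}.\tag{12}$$

We next prove a stability estimate. Suppose $z\ge z_*$ and $|z(t)-z|\le\theta$, with $\theta\ge1/L$ small. Write $y=y_z$, $c=1-y$, $g=y'$ and $\ell=\theta^{-a/32}$. We claim that for $t-\ell\le\sigma\le v\le u\le t$,
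$$\begin{aligned}C(u,v)&=c(u-v)+O(\ell^{-4}),\\ G(u,v)&=g(u-v)\,[1+O(\ell^{-3})],\\ Q_\sigma(u,v)&=c(u+v-2\sigma)+O(\ell^{-2}).\end{aligned}\tag{13}$$

For the first line, take $W(\tau)=y(\lambda\tau)$ with $\lambda=1\pm\theta^{1/2}$. Then $\mathcal R_{z(t)}[W]=(\lambda-1)g(\lambda\tau)+O(\theta)$. Define $\tau_1\le\theta^{-1/4}$ by $g(\tau_1)=\theta^{1/4}$. Comparison gives $Y=y+O(\theta^{1/4})$ for lags up to $\tau_1/(1+\theta^{1/2})$.

Applying (11) at $\tau_1+\theta^{-1/8}$ shows that $\chi_z-y(\tau_1)\le2\theta^{a/8}$. Since $Y(u,v)$ increases as $v$ decreases, $Y\ge\chi_z-O(\theta^{a/8})$ at all larger lags. In the other direction, $P_z(\chi_z+y)\le Ky^2$ for small $y\ge0$. So $\chi_z+\theta^{3/4}\tau$ is a supersolution for $\tau\le\theta^{-1/4}$. This proves the first line.

For the second line, note that $c\ge q$, so $f''(C)=f''(c)[1+O(\ell^{-4})]$. Differentiating (10) gives $(f''(c)g)*g=g'+zg\le zg$. Hence $e^{\pm K\ell^{-4}\tau}g(\tau)$ are super- and subsolutions of (1), which for given $C$ is an order-preserving Volterra equation.

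For the third line, shift time so that $\sigma=0$. Put $\Delta=C-Q_\sigma$ and $D(\Delta)=f'(C)-f'(C-\Delta)$. Subtracting the equations for $C$ and $Q_\sigma$ gives, for $u\ge v\ge0$,
$$\partial_u\Delta(u,v)=\mathcal M(u,v),\qquad\tfrac d{du}\Delta(u,u)=2+2\mathcal M(u,u),\qquad\Delta(0,0)=0,$$
$$\mathcal M(u,v)=-z(u)\Delta(u,v)+\int_0^u\Sigma(u,u')\Delta(u',v)\,du'+\int_0^vD(\Delta)(u,u')\,G(v,u')\,du' .$$
With $(c,g,z)$ in place of $(C,G,z(u))$, the solution is $\Delta_0=y(u+v)-y(|u-v|)$. To check this, subtract (10) at lags $u+v$ and $u-v$, and integrate the last term of $\mathcal M$ by parts.

For $\Delta_0$ the two integrals add up to $\partial_u\Delta_0+z\Delta_0\le z\Delta_0$, because $g$ decreases. Restoring $(C,G)$ changes them by a factor $1+O(\ell^{-3})$. Moreover $D$ is increasing and concave on $[0,C]$, with $D(0)=0$. Therefore $e^{\pm K\ell^{-3}\max(u,v)}\Delta_0$ are super- and subsolutions. This completes (13).

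Apply (13) with $z=\max(z(t),z_*)$ and $\theta=KL^{-a}$, as (12) permits, and take $\sigma=t-\ell$. By (11), $Q_\sigma(t,u)=q_z+O(\ell^{-a})$ for $u\in[\sigma,t]$, while $Q_\sigma(t,u)=C(t,u)$ for $u\le\sigma$. By (3), the left side of (7) is then, up to $O(\ell^{-a})$,
$$\frac{z-1}p-f(1)+f(q_z)+\chi_zf'(q_z)=\frac{q_z}p\Big[\frac1{\chi_z}+\chi_zf''(q_z)\Big].$$
Subtracting $\mathcal A(q_z)$ leaves a sum of two nonnegative terms:
$$\frac{q_z}{p\chi_z}\Big[1-\chi_z\sqrt{f''(q_z)}\Big]^2+\frac12\int_{-1}^{t-\ell}\sqrt{f''(Q_\lambda(t,t))}\,d_\lambda(t)^2d\lambda=O(\ell^{-a}).\tag{14}$$

The first term forces $q_z-q=O(\ell^{-a/2})$. Thus $|z(t)-z_*|$ is bounded by a negative power of $L$. We may therefore apply (13) and (14) again, now with $z=z_*$ and with that bound as $\theta$. This proves *i*. From now on $\ell=\ell(t)$ refers to this second application, and $t_-=t-\ell(t)\ge t/2$.

---

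We turn to the memory of early times. Since $d_\lambda(t)^2\le4V_\lambda(t,t)$, the range where $Q_\lambda(t,t)\le\delta$ contributes at most $4\delta$ to $\int d_\lambda(t)^2d\lambda$. On the remaining range the weight in (14) is at least $\sqrt{f''(\delta)}$. Optimizing in $\delta$ gives
$$\int_{-1}^{t_-}d_\lambda(t)^2\,d\lambda\le\varepsilon(t)^2.\tag{15}$$
The vacuum component of $\xi_t-S_t\xi_t$ is $R_\lambda(t)$. So (15) contains the first assertion of *iii*.

Next, $|\xi_t-S_t^n\xi_t|\le n\,d_\lambda(t)$, and $S_t^n\xi_t$ has only components of degree at least $n$. By (6),
$$V_\lambda(t,u)\le n\,d_\lambda(t)\,|\xi_u|+K|\xi_t|\,e^{K(u-\lambda)-n}.$$
Integrate over $\lambda$, using Cauchy–Schwarz and $\int|\xi_u|^2d\lambda=1$. Choose $n$ of order $K(1+u-\sigma)+\varepsilon(t)^{-1/2}$. After decreasing $\gamma$,
$$\int_\sigma^{\min(u,t_-)}V_\lambda(t,u)\,d\lambda\le(1+u-\sigma)\,\varepsilon(t)\qquad(-1\le\sigma\le\min(u,t_-)).\tag{16}$$
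Taking $\sigma=-1$ proves *ii* for $t'\le t_-$, after doubling $\varepsilon$. For $t'>t_-$ the bound is trivial, since $(1+t')\varepsilon(t)\ge1$.

---

We now consider the aging regime. Because the kernels $V_\sigma$ are positive semidefinite, there are vectors $X_t$ and a continuous increasing family of projections $\Pi_\sigma$ with $\langle\Pi_\sigma X_t,X_u\rangle=Q_\sigma(t,u)$. Define
$$m_t=\Pi_{t_-}X_t,\qquad n_t=\frac{m_t}{|m_t|},\qquad k(t,u)=\langle n_t,n_u\rangle .$$
By (13), $|m_t|^2=q+O(\varepsilon(t))$. We need two further facts:
$$k(u,v)\ge1-\varepsilon(u)-\varepsilon(v)\qquad\text{if }|u-v|\le4,\tag{17}$$
$$C(t,u)-q\,k(t,u)\to0\qquad\text{as }u\to\infty,\ t-u\to\infty.\tag{18}$$

For (17), let $u<v$. By (13) at $v$, the vector $\Pi_{v_-}X_u$ is close to $m_v$. Its squared distance from $m_u$ is $|Q_{v_-}(u,u)-Q_{u_-}(u,u)|$, and both terms are close to $q$.

For (18), write $C(t,u)-\langle m_t,m_u\rangle$ as the integral of $V_\lambda(t,u)$ over $\lambda>\min(t_-,u_-)$. Fix a large $j$ and split the range into three parts.

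- The range $\lambda>t_-$ gives zero if $u\le t_-$, and $o(1)$ otherwise, by (13).
- The range $[u_-,u-j]$ gives at most $(C_{st}(2j)-q)^{1/2}+o(1)$, by Cauchy–Schwarz.
- The remainder gives at most $(1+j)\varepsilon(t)$, by (16).

Letting $j\to\infty$ proves (18).

Put $\alpha_u(\sigma)=|\Pi_\sigma n_u|$ and $e_u(\sigma)=\Pi_\sigma n_u/\alpha_u(\sigma)$. For $\sigma\le\min(u_-,v_-)$,
$$\langle S_u\xi_u,S_v\xi_v\rangle=\langle e_u(\sigma),e_v(\sigma)\rangle^{p-2}\,V_\sigma(u,v).$$
Comparing this with $\langle\xi_u,\xi_v\rangle=V_\sigma(u,v)$ and using (15), we obtain
$$\int\big[1-\langle e_u(\sigma),e_v(\sigma)\rangle\big]\,d\langle\Pi_\sigma n_u,n_v\rangle\le K\epsilon,\qquad\epsilon=\varepsilon(u)+\varepsilon(v).$$
The measure in this integral is nonnegative and has mass $k(u,v)$. Restrict it to its last $\sqrt\epsilon$ of mass, pick a point where the integrand is at most its average there, and decrease $\gamma$. We find that whenever $k(u,v)>\epsilon$ there is a *branching time* $\sigma^*=\sigma^*(u,v)\le\min(u_-,v_-)$ with
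$$|e_u(\sigma^*)-e_v(\sigma^*)|\le\epsilon,\qquad0\le k(u,v)-\langle\Pi_{\sigma^*}n_u,n_v\rangle\le\epsilon.\tag{19}$$

Thus $k(u,v)=\alpha_u(\sigma^*)\alpha_v(\sigma^*)+O(\epsilon)$. Applying $\Pi_\sigma$ for $\sigma\le\sigma^*$ shows that the ratios $\alpha(\sigma)/\alpha(\sigma^*)$ for $u$ and $v$ agree within $\epsilon$. The directions $e_u(\sigma)$ and $e_v(\sigma)$ agree within $O(\epsilon/\alpha_u(\sigma))$. Considering $\sigma\le\sigma^*$ and $\sigma\ge\sigma^*$ separately, we get for every $\sigma$
$$\alpha_v(\sigma)\ge k(u,v)\,\alpha_u(\sigma)-O(\epsilon).\tag{20}$$

Fix $\sigma$ and put $\Gamma(u,v)=\min\{1,\alpha_u(\sigma)\alpha_v(\sigma)/k(u,v)\}$. If $\alpha_u,\alpha_v,\alpha_w\ge\delta$ at $\sigma$, then
$$\Gamma(u,w)\le\max\{\Gamma(u,v),\Gamma(v,w)\}+K_\delta\,[\varepsilon(u)+\varepsilon(v)+\varepsilon(w)].\tag{21}$$
If one of the pairs $(u,v)$, $(v,w)$ has no branching time, or has one before $\sigma$, then its $\Gamma$ equals $1$ within the error, and there is nothing to prove. Otherwise let $\lambda\ge\sigma$ be the earlier branching time, say that of $(u,v)$. Within the error, the three directions agree at $\lambda$, so $k(u,w)\ge\alpha_u(\lambda)\alpha_w(\lambda)$. Hence, again within the error,
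$$\Gamma(u,w)\le|\Pi_\sigma e_u(\lambda)|\,|\Pi_\sigma e_w(\lambda)|=|\Pi_\sigma e_u(\lambda)|\,|\Pi_\sigma e_v(\lambda)|=\frac{\alpha_u(\sigma)\alpha_v(\sigma)}{k(u,v)} .$$
This proves (21).

For four times as in *iv*, take $\sigma$ to be the earliest of the six branching times. By (20) all the $\alpha_i$ are bounded below, and $k_{ij}=\alpha_i\alpha_j/\Gamma_{ij}+o(1)$. Any limit of $\Gamma$ satisfies the ultrametric inequality. So the two largest of $\Gamma_{12}\Gamma_{34}$, $\Gamma_{13}\Gamma_{24}$, $\Gamma_{14}\Gamma_{23}$ coincide in the limit. With (18), this is the first assertion of *iv*.

The second assertion requires (21) along arbitrarily long intervals, and here the algebraic rate is essential. The argument is a multiscale version of the doubling step in Gromov's tree approximation [14]. We claim that, uniformly in $v\ge u$ as $u\to\infty$,
$$\delta\le\alpha_w(\sigma)\le b\ \text{ for all }w\in[u,v]\quad\Longrightarrow\quad\Gamma(u,v)\le b^2+o(1).\tag{22}$$

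Let $\epsilon_0=\sup_{w\ge u}\varepsilon(w)$ and $\epsilon_j=\min(\epsilon_0,K2^{-j\gamma/4})$. Call $w$ *$j$-good* if $\varepsilon(w)\le\epsilon_j$. By (9), every subinterval of length $2^j$ contains a $j$-good time. Let $\Gamma_j$ be the supremum of $\Gamma$ over pairs of $j$-good times in $[u,v]$ at distance at most $2^{j+2}$. By (17), $\Gamma_0\le b^2+K\epsilon_0$.

A pair that counts for $\Gamma_{j+1}$ can be linked through at most two $j$-good times, with gaps at most $2^{j+2}$. So (21) gives $\Gamma_{j+1}\le\Gamma_j+K_\delta\epsilon_j$.

To reach the endpoints, let $2^n\le v-u<2^{n+1}$; shorter intervals are covered by (17). Put $u_0=u$ and $v_0=v$. For $1\le j\le n$ choose $j$-good times $u_j\in[u,u+2^j]$ and $v_j\in[v-2^j,v]$. Then $\Gamma(u_n,v_n)\le\Gamma_n$, and (21) gives
$$\Gamma(u_j,v_j)\le\max\{\Gamma_j,\Gamma(u_{j+1},v_{j+1})\}+K_\delta\epsilon_j .$$
Thus $\Gamma(u,v)\le b^2+K_\delta\sum_j\epsilon_j$. The sum tends to zero with $\epsilon_0$, which proves (22).

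Now let $k$ be bounded below on $[t',t]^2$, and write $\sigma^*=\sigma^*(t',t)$. Pass to a subsequence if necessary, and take $\sigma\ge\sigma^*$ with $\alpha_t(\sigma)\to b<1$. By (20), $\alpha_w(\sigma)$ is bounded below on $[t',t]$. By (19), $\Gamma(t',t)\to1$. Hence, by (22), for each $\eta\in(0,1-b)$ the function $\alpha_w(\sigma)$ exceeds $1-\eta$ somewhere on the interval.

Move backwards from $t$. By (17) we find $u$ with $\alpha_u(\sigma)=1-\eta+o(1)$ and $\alpha_w(\sigma)\le1-\eta+o(1)$ on $[u,t]$. By (22), $\Gamma(u,t)$ stays away from $1$, which forces $\sigma^*(u,t)\ge\sigma$. Thus $e_u(\sigma)=e_t(\sigma)+o(1)$. Letting $\eta\to0$ slowly, we get $n_u=e_t(\sigma)+o(1)$. Therefore
$$k(t,u)\to b,\qquad k(t,u)\,k(u,t')=k(t,t')+o(1).\tag{23}$$

This covers the values of $b$ from $\lim\alpha_t(\sigma^*)$ up to $1$. Exchanging the roles of $t$ and $t'$ covers those between $\lim k(t,t')$ and $\lim\alpha_t(\sigma^*)$. Both factors in (23) stay away from $1$, so (17) shows that $t-u$ and $u-t'$ diverge. Then (18) completes the proof of *iv*.

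---

The same structure constrains the response. To each $u\le t_-$ that has a branching time $\sigma^*(t,u)$, attach the pair $(\alpha,\alpha')=(\alpha_t(\sigma^*),\alpha_u(\sigma^*))$. Push the measure $\chi^{-1}G(t,u)du$ forward by this map. By *iii*, bounded ranges of $u$ carry vanishing mass. By (3), the mass of $\{\alpha\alpha'\ge\delta\}$ is bounded. Let $\nu$ be a subsequential vague limit on $(0,1]^2$.

For $b\in(0,1)$, choose $\sigma\le t_-$ with $\alpha_t(\sigma)=b$. For $u\le t_-$ with $k(t,u)\ge\delta$, eqs. (18) and (19) give
$$Q_\sigma(t,u)=q\min(b,\alpha)^2\alpha'/\alpha+o(1).$$
By (13), the times $u>t_-$ contribute $\chi f'(qb^2)+o(1)$ to the left side of (7). The remainder in (7) tends to zero by (14). Dividing by $\chi f'(q)$ yields
$$b^{2p-2}+\int\Big(\frac{\min(b,\alpha)^2\alpha'}{\alpha}\Big)^{p-1}d\nu+\Lambda(b)=\frac{2(p-1)}p\,b^p .$$
Here $\Lambda$ is the contribution of times with $k(t,u)\to0$. It is nondecreasing in $b$, and it vanishes if $Y(t,0)$ is bounded. Taking right derivatives,
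$$\int_{\alpha>b}(\alpha'/\alpha)^{p-1}d\nu\le b^{2-p}-1,\tag{24}$$
with equality for almost every $b$ when $\Lambda=0$. Integrating against $d(b^{r+p-2})$ gives
$$\int\alpha^{r-1}\alpha'^{\,p-1}d\nu\le\frac{p-2}r\qquad(r>0).\tag{25}$$

For $r>p$, the times with $k(t,u)\le\delta$ contribute $O(\delta^{r-p})+o(1)$ to $I^r$. So along the subsequence
$$I^r\to1-q^r+r\chi q^{r-1}\int(\alpha\alpha')^{r-1}d\nu\le1-q^r+xq^r .$$
The case $r=p$ follows from *i*. This completes *iii*.

---

Finally, assume (M). By (17) and (18), it also holds with $k$ in place of $C$. We first extend the law (23) to all triples:
$$k(t,t')=k(t,u)\,k(u,t')+o(1),\qquad t'\le u\le t,\quad t'\to\infty.\tag{26}$$

Suppose $k(t,t')\to k_0>0$ and $k(t,u)\to k_1$. By (M), $k$ is bounded below on $[t',t]^2$. So (23) provides times $u^\pm$ with $k(t,u^\pm)\to k_1\pm\eta$. If these values fall outside $(k_0,1)$, use $u^+=t$ or $u^-=t'$. By (M), $u^-\le u\le u^+$, and $k(u,t')$ lies between $k(u^+,t')$ and $k(u^-,t')$ up to $o(1)$. Letting $\eta\to0$ gives (26).

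Suppose instead that $k(t,t')\to0$ while the product in (26) tends to $k_2>0$. By (17) there is $t''\in[t',u]$ with $k(t,t'')\to k_2/2$. The first case and (M) then give $k_2/2\ge k_2$, which is impossible.

By *ii* and (17), we can choose $t_j\uparrow\infty$ with $k(t_{j+1},t_j)\to1/2$. Put $h(t)=2^j/k(t,t_j)$ on $[t_j,t_{j+1})$. Then
$$k(t,t')=h(t')/h(t)+o(1).$$
This follows from (26) when boundedly many $t_j$ lie between $t'$ and $t$, and both sides are small when many do. Since $k\le1$, replacing $h$ by its running supremum changes it by a factor $1+o(1)$. With (18), this is the first assertion of *v*.

Next we show that $\alpha'=1$ holds $\nu$-almost everywhere. Take a large $u\le t_-$ with $k(t,u)\ge\delta$ and $\alpha'\le1-\delta$. We have
$$\partial_\sigma\int_0^tG(t,v)f'(Q_\sigma(v,u))\,dv=\langle\xi_t,\phi_u\otimes\xi_u\rangle\le K\big[V_\sigma(t,u)+|\xi_t|\,d_\sigma(u)\big].$$
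By (15) and (19), the integral of the right side over $[\sigma^*(t,u),u_-]$ is $o(1)$. On the left, every large $v$ with $|n_v-n_u|\le\delta/10$ satisfies $Q_{u_-}(v,u)-Q_{\sigma^*}(v,u)\ge q\delta/2$. Such times therefore carry response $o(1)$.

The formula for $k$ in terms of $h$ shows that the vectors $n_v$ with $v\le t$ and $k(t,v)\ge\delta$ are covered by boundedly many balls of radius $\delta/20$. Hence $\nu$ does not charge $\{\alpha'<1\}$.

It remains to bound the total response. Let $K_0>(p-1)\chi$. Suppose that for arbitrarily large $n$ there is a first time $t$ with $Y(t,n)=K_0$. At that time,
$$0\le\partial_tY(t,n)\le1-z(t)K_0+K_0\int_n^t\Sigma(t,u)\,du .$$
The times $u>t_-$ contribute at most $\Phi(\chi)+o(1)$ to the integral. Those with $k(t,u)\le\delta$ contribute at most $f''(\delta)K_0+o(1)$. By (25) with $r=p-1$ and $\alpha'=1$, the others contribute at most
$$\chi f''(q)\,\frac{p-2}{p-1}+o(1)=\frac{p-2}{(p-1)\chi}+o(1).$$
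Since $z(t)\to1/\chi+\Phi(\chi)$, we obtain $K_0\le(p-1)\chi$, a contradiction.

Together with *iii*, this gives $\limsup Y(t,0)\le(p-1)\chi$. Thus $\Lambda=0$, and equality in (24) forces $d\nu=(p-2)\,d\alpha$. In the variable $C=q\alpha$, this is a response of density $x$ on $[0,q]$. By (13), the times $u>t_-$ supply density $1$ on $[q,1]$. The two parts have total mass $(p-1)\chi$, so none is left to accumulate at $C=0$. Every subsequence has the same limit, and *v* is proved.

---

One mechanism underlies these results. Entropy production makes the fast motion thermal, and this forces the slow motion to saturate the bound (7). Saturation erases early memory and places the slow configurations on a tree. Because the errors are algebraically small at most times, the trajectory has to follow the branches of that tree, which excludes the ultrametric triangle relation of [8] in the aging regime.

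What remains open is whether the trajectory can retrace its steps by a macroscopic amount at arbitrarily late times. Hypothesis (M) excludes this. A proof of (M) would make the solution of [1], up to its clock, unconditional.

**References**

[1] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71** (1993) 173.

[2] A. Crisanti, H. Horner and H.-J. Sommers, Z. Phys. B **92** (1993) 257.

[3] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **136** (2006) 619.

[4] A. Dembo, A. Guionnet and C. Mazza, *Limiting dynamics for spherical models of spin glasses at high temperature*, arXiv:math/0609546.

[5] G. Ben Arous, R. Gheissari and A. Jagannath, *Bounding flows for spherical spin glass dynamics*, arXiv:1808.00929.

[6] M. Sellke, *The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses*, arXiv:2305.07956.

[7] J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, *Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses*, arXiv:2608.20623.

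[8] L. F. Cugliandolo and J. Kurchan, J. Phys. A **27** (1994) 5749.

[9] A. Barrat, R. Burioni and M. Mézard, *Aging classification in glassy dynamics*, arXiv:cond-mat/9509142.

[10] A. Guionnet and C. Mazza, Probab. Theory Relat. Fields **131** (2005) 493.

[11] E. Subag, *Following the ground-states of full-RSB spherical spin glasses*, arXiv:1812.04588; B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

[12] L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. **79** (1997) 2168.

[13] W. Götze and L. Sjögren, J. Math. Anal. Appl. **195** (1995) 230.

[14] M. Gromov, *Hyperbolic groups*, in Essays in Group Theory, Springer (1987).
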